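# Stripping the Discount Curve with Fixed Portfolios: The Cost of No Arbitrage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the discount curve can be estimated from $M$ coupon bonds if each estimated discount bond must be a fixed portfolio of these bonds and cash, and arbitrage-free prices must produce an arbitrage-free curve. We assume a fixed horizon of $n\ge2$ coupon periods, distinct maturities, coupon rates in a compact subset of $(0,\infty)$, and curves with bounded first and second derivatives. We measure integrated absolute error. On a regular lattice of maturities and without noise, kernel ridge regression has error of order $M^{-2}$. If no bond maturing in the last period can be stripped exactly, the optimal order becomes $M^{-4/3}$, $M^{-2/3}$, or $1$, according to whether the requirement covers prices from smooth decreasing curves, all decreasing curves, or all positive curves. For uniformly random maturities, the second requirement gives $M^{-(4n-2)/(6n-5)}$. We extend these rates, with matching bounds, to Gaussian noise of any size up to face value. At a fixed noise level, only the third requirement changes the rate.

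**Keywords:** yield curve estimation, static arbitrage, replicating portfolios, kernel ridge regression, minimax lower bounds

**JEL classification:** C14, E43, G12

## 1 Introduction

Discount bonds that are not traded have to be inferred from coupon bonds that are. Ideally the estimate is accurate, is the price of a portfolio that an investor can hold, and offers no arbitrage. The kernel ridge (KR) estimator of Filipović, Pelger, and Ye (2023), henceforth FPY, has the first two properties, and they stress that tradability distinguishes it from its benchmarks. They derive its function space from the absence of arbitrage, but the estimated curve need not be positive or decreasing. This paper asks whether their estimator can be improved to have all three properties.

We show that the answer depends on the calendar of payment dates. Throughout, the horizon is fixed, maturities are distinct, coupon rates are bounded and bounded away from zero, and the true curve has two bounded derivatives. On regular or uniformly random calendars, tradability alone costs nothing in the rate of convergence, and neither does absence of arbitrage alone. Together they can cost a power of the sample size, or rule out consistency.

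The intuition is as follows. To separate nearby maturities, a portfolio must be long and short in nearby bonds. Unless other bonds mature on their coupon dates, the coupons can be cancelled only up to timing mismatches of order $1/M$. Absence of arbitrage restricts the sign of these mismatches, so they accumulate instead of averaging out. An estimator with resolution $H$ then incurs a bias of order $1/(MH)$ on top of the usual $H^2$, and the best compromise is $M^{-2/3}$.

Two strands of the literature are closest. The first concerns curve construction. Filipović and Willems (2018) note that their linear estimator need not be positive or monotone, an issue that they trace to Vasicek and Fong (1982) and Shea (1984). Lagerås and Lindholm (2016) study negative discount factors in the Smith–Wilson method. Constrained estimators, such as those of Fengler and Hin (2015) and Cousin, Maatouk, and Rullière (2016), restore the shape but are nonlinear in prices. Linton, Mammen, Nielsen, and Tanggaard (2001) obtain the one-dimensional regression rate from coupon bonds, and Filipović (2026) characterizes static arbitrage and super-replication for a given cash flow matrix.

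The second strand concerns approximation. Korovkin (1957) bounds the accuracy of positive polynomial operators, and Sidorov (2012) shows that shape-preserving linear operators of rank $M$ cannot converge faster than $M^{-2}$. DeVore, Nowak, Parhi, Petrova, and Siegel (2025) give regression rates that are uniform in the noise level. For our function class, these barriers are no larger than the error that KR attains. We borrow Korovkin's use of quadratic test functions. To our knowledge, the larger barriers created by coupons are new.

We make three contributions. First, for regular lattice calendars we prove lower bounds under three no-arbitrage requirements, and we attain them when the exactly replicable dates are evenly spread or absent. Second, for uniformly random calendars and nonnegative interest rates we find the optimal rate, which has four noise regimes. Third, when rates may be negative and no two bonds share a payment date, we give an explicit error bound that does not decrease with the number of bonds.

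Section 2 formulates the problem and states the rates. Section 3 discusses their economic meaning, and Section 4 concludes. The appendix contains all proofs.

## 2 Estimating the Discount Curve with Fixed Portfolios

### 2.1 Estimation Problem

We measure time in coupon periods and fix an integer horizon $n\ge2$. There are $M$ bonds with face value one, distinct maturities $T_i\in(0,n]$, and coupon rates $c_i\in[c_-,c_+]$, where $c_->0$. Given a discount curve $g$, fundamental values and observed prices are

$$P_i^g=g(T_i)+c_i\sum_{0\le k<T_i}g(T_i-k),\qquad P_i=P_i^g+\sigma\xi_i,$$

where $k$ runs over integers, the $\xi_i$ are independent standard Gaussian variables, and $0\le\sigma\le1$. The true curve lies in the class $\mathcal G$ of positive functions on $[0,n]$ with $g(0)=1$, $-1\le g'\le0$, and $g'$ Lipschitz with constant one. The *risk* of an estimator is

$$\sup_{g\in\mathcal G}\ \mathbb E\int_0^n|\hat g(x)-g(x)|\,dx.$$

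An estimator is *tradable* if

$$\hat g(x)=w_0(x)+\sum_{i=1}^Mw_i(x)P_i,$$

where the measurable holdings $w_i$ may depend on the cash flows and on $\sigma$, but not on prices. Short positions are unrestricted.

We consider three no-arbitrage requirements. Each constrains the output only when the input is an exact price vector $P^g$ with $g(0)=1$.

- **(A1)** If $g\in\mathcal G$, then $\hat g$ is nonnegative and nonincreasing, with $\hat g(0)=1$.
- **(A2)** The same holds whenever $g$ is positive and nonincreasing.
- **(A3)** If $g$ is positive, then $\hat g$ is nonnegative.

Requirement (A2) is the natural one when cash can be stored, so that interest rates are nonnegative. Requirement (A3) allows rates of either sign, as in FPY (Theorem 1) and Filipović (2026). Since only finitely many values of $g$ enter prices, restricting (A2) or (A3) to infinitely differentiable curves changes nothing.

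Let $R_0$ be the infimum of the risk over tradable estimators, and $R_k$ the infimum over those that satisfy (A$k$). Define

$$\psi(m)=m^{-2}+(\sigma^2/m)^{2/5}.$$

Fix $A\ge1$. A calendar is *regular* if the maturities cut $[0,n]$ into intervals of length at most $A/M$. It is *random* if the maturities are independent and uniform on $(0,n]$. In the random case the estimator knows the calendar, and we average the risk over calendars. Constants in $\lesssim$ and $\asymp$ depend only on $n,c_-,c_+,A$, and the kernel parameters $\alpha,\delta$ below. In particular, they do not depend on $M$ or $\sigma$.

### 2.2 Kernel Ridge Benchmark

With equal weights, the KR estimator minimizes

$$\frac1M\sum_{i=1}^M(P_i-P_i^g)^2+\lambda\|g\|_{\alpha,\delta}^2,\qquad \|g\|_{\alpha,\delta}^2=\int_0^\infty\big(\delta g'^2+(1-\delta)g''^2\big)\mathrm e^{\alpha x}dx,$$

over FPY's space of curves with $g(0)=1$. It is tradable by their Theorem 2. We fix $\alpha>0$ and $\delta\in[0,1)$.

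**Theorem 1 (Benchmark).** *On a regular or random calendar, KR with $\lambda=\psi(M)^2$ has risk of order $\psi(M)$, and $R_0\asymp\psi(M)$. Truncating KR to $[0,1]$ and rearranging it in decreasing order does not increase its risk.*

The rearranged estimator, in the spirit of Chernozhukov, Fernández-Val, and Galichon (2009), is always nonnegative and nonincreasing, but it is not linear in prices. Hence either property can be had alone at the classical regression rate.

### 2.3 Lattice Calendars

A *lattice calendar* is a regular calendar whose maturities are multiples of some $h\ge1/(AM)$, where $1/h$ is an integer. A bond is *strippable* if each of its coupon dates is the maturity of some bond. In that case, bootstrapping exactly replicates the discount bond with the same maturity.

**Theorem 2 (Lattice calendars).** *Suppose that exactly $z$ strippable bonds of a lattice calendar mature in $(n-1,n]$. Then, for $k=1,2,3$,*

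$$R_k\gtrsim\psi(M)+\min\big\{M^{-2+2k/3},\ \psi(z+1)\big\}.\tag{1}$$

*The reverse inequality holds if these $z$ maturities cut $(n-1,n]$ into intervals of length at most $A/(z+1)$, and in particular if $z=0$. For $k=3$, the lower bound holds on every calendar.*

The case $z=0$ occurs, for example, when $1/h$ is odd and the maturities are the even multiples of $h$. The optimal rates are then as follows.

| Requirement | Without noise | With noise |
|---|---|---|
| none | $M^{-2}$ | $M^{-2}+(\sigma^2/M)^{2/5}$ |
| (A1) | $M^{-4/3}$ | $M^{-4/3}+(\sigma^2/M)^{2/5}$ |
| (A2) | $M^{-2/3}$ | $M^{-2/3}+(\sigma^2/M)^{2/5}$ |
| (A3) | $1$ | $1$ |

For $k=1,2$, the proof of (1) uses only that the output is nonincreasing. This has a further consequence for estimators that, like KR, reproduce the curve $g=1$ from its exact prices. If $g$ is smooth and nonincreasing, then $1-s(1-g)\in\mathcal G$ for small $s>0$. By linearity, (A1) then forces a nonincreasing output for all such $g$. For these estimators, the larger lower bound with $k=2$ already applies under (A1).

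### 2.4 Calendars without Common Payment Dates

**Theorem 3 (No common payment dates).**

*(i) Suppose that the calendar is regular, that maturities are at least $1/(AM)$ apart, and that no two bonds share a payment date. Then*

$$R_2\asymp(\sigma^2/M)^{2/5}+M^{-2/3}.$$

*(ii) On a random calendar,*

$$R_2\asymp(\sigma^2/M)^{2/5}+\min\{M^{-2/3},\rho\},\qquad \rho=M^{-\frac{4n-2}{6n-5}}+\Big(\frac{\sigma^2}{M^{2n-1}}\Big)^{\frac1{3n}}.$$

Part (i) reveals a discontinuity. If every multiple of $h$ is a maturity and $\sigma=0$, then $R_2\asymp M^{-2}$ by Theorem 2. An arbitrarily small perturbation of the maturities raises this to $M^{-2/3}$.

Part (ii) shows that random maturities are better than these evenly spaced ones when noise is small. By chance, they contain groups of $2n-1$ bonds with nearly coinciding coupon dates, arranged so that the mismatches can be kept both short and of the right sign. The rate is $(\sigma^2/M)^{2/5}$ for $\sigma\ge M^{-1/3}$. It stays at $M^{-2/3}$ down to $\sigma=M^{-1/2}$, and then follows the second and finally the first term of $\rho$. The noise-free exponent is $6/7$ for $n=2$ and decreases to $2/3$ as $n$ grows.

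## 3 Economic Importance

Under (A3), the loss is already visible on flat yield curves, with an explicit constant.

**Theorem 4 (Flat yield curves).** *Suppose that no two bonds share a payment date, and consider a tradable estimator that satisfies (A3). Let $r>0$, and let $1\le k<x\le n$ with $k$ an integer. For at least one of the flat yields $0$, $r$, $2r$, the absolute bias of $\hat g(x)$ is at least*

$$\frac{v}{v+(1+\mathrm e^{-rx})^2},\qquad v=\frac{kc_-}{1+nc_-}\big(\mathrm e^{-rk}-\mathrm e^{-rx}\big)^2.$$

Take annual coupons of at least 2%, a horizon of 30 years, and $k=6$. The 20-year discount bond is then mispriced by more than 25 basis points of face value at one of the yields 0%, 3%, 6%, however many bonds there are.

Theorem 2 also gives a reason for issuers to align maturities with coupon dates. If a fixed fraction of the bonds in the last period is strippable and evenly spread, all three requirements can be met at the KR rate. The U.S. Treasury market, although it has repeated maturities, resembles this favorable case. On a 2025 cross-section, Filipović (2026) finds that the bonds determine 223 of 249 discount factors. In contrast, the nine U.K. bonds in Filipović and Willems (2018) have 104 payment dates.

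The losses under (A1) and (A2) concern precise prices. They vanish from the rate once $\sigma\gtrsim M^{-7/6}$ on lattice calendars under (A1), and once $\sigma\gtrsim M^{-1/3}$ under (A2). We do not estimate the constants in these rates, so we make no claim about their size in a given market.

## 4 Conclusion

The KR estimator is rate-optimal among tradable estimators on regular and random calendars. On the calendars of Theorems 2 and 3, we have determined the cost of also guaranteeing an arbitrage-free curve. Without strippable bonds, this cost is a power of the sample size for precise prices and nonnegative rates, and it is inconsistency if rates may be negative. The rate under (A1) on random calendars remains open.

## A Theory

Bond $i$ has *level* $\ell_i=\lceil T_i\rceil$ and *phase* $\theta_i=T_i-\ell_i+1\in(0,1]$. It pays at the dates $\theta_i,\dots,\theta_i+\ell_i-1$. The only payments in $(n-1,n]$ are the final payments of the bonds of level $n$.

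For a tradable estimator, let $\nu_x$ be the signed measure of the cash flows of the portfolio $w(x)$, with the cash $w_0(x)$ placed at date zero. The output for the input $P^g$ is $\nu_x(g)=\int g\,d\nu_x$. We write $N_x(t)=\nu_x([0,t])$ for cumulative cash flows, and $|w(x)|$ for the Euclidean norm of the bond holdings. The risk is at most the worst $L^1$ bias plus $n\sigma\sup_x|w(x)|$.

Put $g_*(x)=1-x/(2n)$. The constant estimator $g_*$ has bounded risk and satisfies all three requirements. Together with the bound $R_0\gtrsim\psi(M)$ below, this allows us to assume that $M$ is large.

### A.1 General Properties of Tradable Estimators

**Lemma 1.** *If a tradable estimator has risk at most $\varepsilon$, then for every $f$ with Lipschitz derivative,*

$$\int_0^n|\nu_x(f)-f(x)|\,dx\lesssim\varepsilon\|f\|_*,\qquad \sigma\int_0^n|w(x)|\,dx\lesssim\varepsilon,$$

*where $\|f\|_*=\|f\|_\infty+\|f'\|_\infty+\|f''\|_\infty$.*

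*Proof.* We have $\mathbb E|b+s\xi|\ge\max\{|b|,s\sqrt{2/\pi}\}$. This gives the second bound, and it bounds the first integral by $\varepsilon$ for $f\in\mathcal G$. The curves $1$, $g_*$ and $g_*+(f-f(0))/(4n\|f\|_*)$ lie in $\mathcal G$, so linearity gives the general case. □

Let $D=[n-\frac12,n-\frac14]$. The next lemma uses the standard device of bumps with random signs.

**Lemma 2.** *There is a constant $\varepsilon_0>0$ with the following property. Let $Z$ be any set of $z$ bonds, and let a tradable estimator have risk at most $\varepsilon$, where $0<\varepsilon\le\varepsilon_0\psi(z+1)$. Then there are $H\asymp\sqrt\varepsilon$ with $H\le1/16$ and a set $X$ with $X\cup(X+2H)\subset D$ such that $u(x)=w(x)-w(x+2H)$ satisfies*

$$\int_X\sum_{i\notin Z,\ T_i\in D}|u_i(x)|\,dx\gtrsim1.\tag{2}$$

*Proof.* We choose a large constant $\Lambda$ first and $\varepsilon_0$ afterwards. Take $H\in[\Lambda\sqrt\varepsilon,2\Lambda\sqrt\varepsilon]$ such that $D$ splits into cells of length $4H$. Let $0\le f_j\le1$ be a smooth bump that is supported inside the first three quarters of cell $j$ and equals one on its second quarter, with $\|f_j\|_*\lesssim H^{-2}$.

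Apply Lemma 1 to $\sum_j\pm f_j$ and average over the signs. Since $\mathbb E|\sum_k\pm y_k|\ge|y_j|$ for each $j$,

$$\sum_j\int_{\text{cell }j}|\nu_x(f_j)-f_j(x)|\,dx\lesssim\varepsilon/H^2\le\Lambda^{-2}.$$

Let $X$ be the union of the second quarters. Draw $x$ uniformly from $X$, and let $j$ be its cell. For large $\Lambda$, with probability at least $0.9$ we have $\nu_x(f_j)-\nu_{x+2H}(f_j)\ge\frac12$, and hence

$$\sum_{T_i\in\text{cell }j}|u_i(x)|\ge\frac1{2(1+c_+)}.\tag{3}$$

The number of bonds of $Z$ that mature in this cell has mean at most $16Hz$. There are two cases.

If $\varepsilon\le2\varepsilon_0(z+1)^{-2}$, then for small $\varepsilon_0$ this number is zero with probability at least $0.9$.

Otherwise $\varepsilon\le2\varepsilon_0(\sigma^2/(z+1))^{2/5}$. By the Cauchy–Schwarz and Markov inequalities and Lemma 1, with probability at least $0.8$ the contribution of $Z$ to (3) is $\lesssim\sqrt{Hz}\,\varepsilon/\sigma\lesssim\Lambda^{1/2}\varepsilon_0^{5/4}$.

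In both cases, for small $\varepsilon_0$, the other bonds supply half of the bound (3) with probability at least $0.7$. □

If $Z$ contains all bonds, (2) is impossible. Therefore, on every calendar,

$$R_0\gtrsim\psi(M).\tag{4}$$

### A.2 Proof of Theorem 1

Call an interval of phases *full* if its first and last quarters each contain the phase of a bond of every level.

**Lemma 3.** *Let $I$ be full with length $r$, and put $\tilde I=\bigcup_{k=0}^{n-1}(I+k)$. There are $2n$ bonds with phases in $I$ and, for $x\in\tilde I$, holdings $|\tilde w_i(x)|\lesssim1$ in these bonds, such that for all $f$ with absolutely continuous derivative,*

$$\Big|f(x)-\sum_i\tilde w_i(x)P_i^f\Big|\lesssim r\int_{\tilde I}|f''|.$$

*Proof.* Choose two bonds of each level, one from each of the two quarters. Suppose that $f$ is affine on each $I+k$. The two prices of level one determine the first affine piece with bounded weights, because their phases are at least $r/2$ apart. After the earlier coupons are subtracted, the two prices of level two determine the second piece, and so on. For general $f$, subtract a first-order Taylor polynomial on each $I+k$. □

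Extend $g\in\mathcal G$ by letting $g'$ go linearly to zero on $[n,n+1]$. Then $\|g\|_{\alpha,\delta}\lesssim1$. Let $\Pi f=(P_i^f/\sqrt M)_i$, acting on FPY's Hilbert space of functions with $f(0)=0$, and let $s_1\ge s_2\ge\dots$ be the eigenvalues of $\Pi^*\Pi$.

We bound these eigenvalues by the partition argument of Birman and Solomyak (1967). For an integer $J$, cut $[0,n]$ at $O(J)$ points, including both ends, into open intervals of length at most $1/J$ that each contain at most $M/J$ payments. If $f$ vanishes at the cut points, then $f^2\le J^{-3}\int f''^2$ on each interval. So $|\Pi f|^2\lesssim J^{-4}\|f\|_{\alpha,\delta}^2$ on a subspace of codimension $O(J)$. It follows that $\sum_js_j/(s_j+\lambda)\lesssim\lambda^{-1/4}$.

Write the KR error as $f=f_1+f_2$, where $f_1$ is the error for exact prices. Comparing the objective at its minimizer and at $g$ gives $|\Pi f_1|^2+\lambda\|f_1\|_{\alpha,\delta}^2\lesssim\lambda$. The noise term is $f_2=\sigma M^{-1/2}(\Pi^*\Pi+\lambda)^{-1}\Pi^*\xi$, so

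$$\mathbb E\big[|\Pi f_2|^2+\lambda\|f_2\|_{\alpha,\delta}^2\big]=\frac{\sigma^2}M\sum_j\frac{s_j}{s_j+\lambda}\lesssim\lambda.$$

Thus, on every calendar, $\mathbb E|\Pi f|^2\lesssim\psi(M)^2$ and $\mathbb E\|f\|_{\alpha,\delta}^2\lesssim1$.

If $(0,1]$ is partitioned into full intervals of lengths $r_b$, then Lemma 3 and the Cauchy–Schwarz inequality give

$$\|f\|_{L^1(0,n)}\lesssim\Big(M\sum_br_b^2\Big)^{1/2}|\Pi f|+\Big(\sum_br_b^5\Big)^{1/2}\|f\|_{\alpha,\delta}.$$

On a regular calendar we can take $r_b\asymp1/M$.

On a random calendar, start from $(0,1]$ and halve an interval whenever both halves are full. A given dyadic interval of length $r$ has a half that is not full with probability at most $4n\mathrm e^{-Mr/(8n)}$. Summing over scales gives $\mathbb E\sum_br_b^p\lesssim M^{1-p}$ for $p=2,5$. The event that $(0,1]$ is not full is exponentially unlikely, and on it we use $\|f\|_{L^1(0,n)}\lesssim\|f\|_{\alpha,\delta}$.

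This proves the upper bound, and (4) is the lower bound. Finally, truncation reduces the error pointwise, and decreasing rearrangement is an $L^1$ contraction that fixes $g$. □

### A.3 Proof of the Lower Bounds in Theorem 2

Let $J(t)$ be the cash flow at date $t$ of a portfolio $u$. If bond $i$ has level $n$ and is not strippable, then

$$|u_i|\lesssim\sum_{k=1}^{n-1}|J(T_i-k)|.\tag{5}$$

To see this, let $r\ge1$ be the smallest integer such that $T_i-r$ is not a maturity. Let $s_k$ be the total coupon per period on the holdings that mature at $T_i,\dots,T_i-k$. Then $s_0=c_iu_i$ and $s_{r-1}=J(T_i-r)$. If $1\le k<r$ and bond $j$ matures at $T_i-k$, then

$$J(T_i-k)=s_{k-1}+(1+c_j)u_j,\qquad s_k=s_{k-1}+c_ju_j.$$

Hence $s_{k-1}=(1+c_j)s_k-c_jJ(T_i-k)$, and backward induction gives (5).

Now let $\varepsilon$ be the risk, and let $Z$ be the set of strippable bonds of level $n$. In view of (4), we may assume that $0<\varepsilon\le\varepsilon_0\psi(z+1)$. Then (2) holds, and it remains to show that $\varepsilon\gtrsim M^{-2+2k/3}$.

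*Requirement (A3).* The values of a positive curve at the payment dates are arbitrary positive numbers, so $\nu_x\ge0$. Apply Lemma 1 to a fixed smooth $f\ge0$ that equals one on $[0,n-1]$ and vanishes on $D$. This gives $\int_D\nu_x([0,n-1])\,dx\lesssim\varepsilon$. By (5), the left side of (2) is $\lesssim\varepsilon$. So $\varepsilon\gtrsim1$. This argument did not use the lattice.

*Requirements (A1) and (A2).* The cumulative cash flow of $u(x)$ is $\varphi_x=N_x-N_{x+2H}$. It is constant on each interval $[jh,(j+1)h)$, so its jumps in $(0,n-1)$ have total size at most $2h^{-1}\int_0^{n-1}|\varphi_x|$. Fix a Lipschitz function $0\le\chi\le1$ that equals one on $D$ and is supported in $[n-\frac58,n-\frac18]$. By (2) and (5),

$$h\lesssim\int\chi(x)\int_0^{n-1}|\varphi_x(t)|\,dt\,dx.\tag{6}$$

If $f$ is constant on $[n-\frac34,n]$, a change of variables and Lemma 1 give

$$\int\chi(x)\big(\nu_x(f)-\nu_{x+2H}(f)\big)dx=\int\big(\chi(x)-\chi(x-2H)\big)\big(\nu_x(f)-f(x)\big)dx\lesssim H\varepsilon\|f\|_*.\tag{7}$$

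Take $f(t)=\int_t^np$, where $0\le p\le1$ is smooth, equals one on $[0,n-1]$, and vanishes on $[n-\frac34,n]$. Then $\nu_x(f)=\int N_xp$. Since $|\varphi_x|=\varphi_x+2\varphi_x^-$, (6) and (7) yield

$$h\lesssim H\varepsilon+\int\chi(x)\int_0^n\varphi_x^-(t)\,dt\,dx.\tag{8}$$

Under (A2), $\varphi_x\ge0$. Indeed, $N_x(t)$ is the output for the curve $1_{[0,t]}$, which is a pointwise limit of positive nonincreasing curves. So $\varepsilon^{3/2}\gtrsim h\asymp1/M$.

Under (A1), fix $x$ and define $g$ by $g(0)=1$ and

$$-g'(t)=n^{-1}\operatorname{dist}(t,h\mathbb Z)\,1_{\{\varphi_x(t)<0\}}.$$

Then $g\in\mathcal G$, and monotonicity of the output gives

$$0\le\nu_x(g)-\nu_{x+2H}(g)=g(n)\varphi_x(n)-\frac h{4n}\int_0^n\varphi_x^-.$$

Hence $\int\varphi_x^-\lesssim\varphi_x(n)/h$. By (7) with $f=1$, we have $\int\chi(x)\varphi_x(n)\,dx\lesssim H\varepsilon$. Now (8) gives $h\lesssim H\varepsilon/h$, that is, $\varepsilon^{3/2}\gtrsim M^{-2}$. □

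### A.4 Proof of the Upper Bounds in Theorem 2

For an integer $L\ge1$, put $H=1/L$. Let $Sg$ be the continuous piecewise linear function that equals one at zero, equals the average of $g$ over $[(j-1)H,jH]$ at the midpoint of that interval, and is constant after the last midpoint. The map $S$ preserves nonnegativity, and it maps nonincreasing curves with $g(0)=1$ to such curves. Moreover,

$$\|Sg-g\|_1\lesssim L^{-2}\quad(g\in\mathcal G),\qquad \|Sg-S\tilde g\|_1\lesssim\|g-\tilde g\|_1.$$

Suppose that $\tilde g$ is tradable, with $\sum_{i\ge1}|\tilde w_i(x)|\lesssim1$ for all $x$ and $\int|\tilde w_i|\lesssim1/m$ for each bond. Then each bond holding of $S\tilde g$ is $\lesssim L/m$, and their absolute sum is $\lesssim1$. Hence

$$|w(x)|^2\lesssim L/m.\tag{9}$$

#### A.4.1 Using the Strippable Bonds

Let $z\ge1$, and suppose that the $z$ maturities are evenly spread as in the theorem. Bootstrap the discount bonds at all dates $T_i-k>0$ with $i\in Z$. Each of these portfolios has at most $n$ bonds with bounded holdings, and each bond is used at most $n$ times.

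Let $\tilde g$ interpolate their prices linearly, starting from one at zero and staying constant after the last date. Then $S\tilde g$ satisfies all three requirements. By (9), its risk is $\lesssim z^{-2}+L^{-2}+\sigma\sqrt{L/z}$. Taking $L\asymp\min\{z,(z/\sigma^2)^{1/5}\}$ gives $R_k\lesssim\psi(z+1)$. For $z=0$ this bound is trivial.

#### A.4.2 Requirement (A1)

Partition $(0,1]$ into full intervals of length $\asymp1/M$, and let $\tilde g$ be the estimator given by Lemma 3. Its bias is $O(M^{-2})$ uniformly on $\mathcal G$, and (9) holds with $m=M$. For exact prices, $S\tilde g-Sg$ therefore has values $O(M^{-2})$ and slopes $O(L/M^2)$.

Thus $(1-\eta)S\tilde g+\eta g_*$ satisfies (A1) for $\eta=CL/M^2$ with a suitable constant $C$. Its risk is $\lesssim L^{-2}+L/M^2+\sigma\sqrt{L/M}$. Taking $L\asymp\min\{M^{2/3},(M/\sigma^2)^{1/5}\}$ gives $R_1\lesssim M^{-4/3}+\psi(M)$.

#### A.4.3 Requirement (A2)

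Let $F_i(t)$ be the total paid by bond $i$ up to and including date $t$, and put $F_0=1$.

**Lemma 4.** *Let $W_0,\dots,W_M$ be signed measures on $[0,n]$ such that*

$$K_t=\sum_{i=0}^MF_i(t)W_i$$

*is a probability measure for every $t\in[0,n]$. Then the holdings $w_i(x)=W_i([x,n])$ satisfy (A2), and $W_1,\dots,W_M$ have total mass zero. Conversely, every tradable estimator that satisfies (A2) has this form for almost every $x$.*

*Proof.* A positive nonincreasing curve may be taken continuous without changing prices. Let $G$ be the probability measure with $G([t,n])=g(t)$. Then $P_i^g=\int F_i\,dG$, so the output is $\int K_t([x,n])\,G(dt)$. This proves (A2). The functions $F_i$ are linearly independent because maturities are distinct, which gives the statement on masses.

Conversely, under (A2) the function $x\mapsto N_x(t)$ is nonincreasing with values in $[0,1]$. So it equals $K_t([x,n])$ almost everywhere, for some probability measure $K_t$. Choose dates $t_0,\dots,t_M$ such that the matrix $(F_i(t_j))$ is invertible, and solve $K_{t_j}=\sum_iF_i(t_j)W_i$. Then $W_i([x,n])=w_i(x)$ almost everywhere, $W_0$ has mass one, and the other $W_i$ have mass zero. For every $t$, the measures $K_t$ and $\sum_iF_i(t)W_i$ now have the same mass and the same tails almost everywhere, so they coincide. □

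We call $(K_\theta,\dots,K_{\theta+n-1})$ the *state* at phase $\theta\in[0,1]$. At phase $\theta_i$, bond $i$ changes the state by $v_iW_i$, where

$$v_i=(c_i,\dots,c_i,1+c_i,0,\dots,0)$$

has $\ell_i$ nonzero entries. Conversely, consider a right-continuous step path of vectors of probability measures that has only such jumps. It defines an estimator satisfying (A2), provided that coordinate $k$ at phase one equals coordinate $k+1$ at phase zero for all $k<n$.

We also write $S$ in terms of measures. For $j<nL$, let $\pi_{jH}$ be uniform on $[jH-H/2,jH+H/2]\cap[0,n]$. Let $\pi_n$ be the point mass at $n$, and interpolate $\pi_t$ linearly in $t$. Evaluating at the midpoints shows that

$$Sg(x)=\int\pi_t([x,n])\,G(dt).$$

The map $t\mapsto\pi_t$ is $2L$-Lipschitz in total variation. The tail $\pi_t([x,n])$ is nondecreasing and $L$-Lipschitz in $t$, and $\int|\pi_t([x,n])-\pi_s([x,n])|\,dx\le|t-s|$.

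**Lemma 5.** *Let $I_1<\dots<I_B$ be disjoint subintervals of $(0,1]$, each containing the phase of a bond of every level. Suppose that all points of $I_b$ are within $\zeta$ of $b/B$. Then*

$$R_2\lesssim\zeta+B^{-2/3}+(\sigma^2/B)^{2/5}.$$

*Proof.* We may assume that $B$ is large. Take $L\asymp\min\{B^{1/3},(B/\sigma^2)^{1/5}\}$. We add a small reserve that absorbs the coupon mismatches.

Let $\beta_\theta$ be the mixture of the $\pi_{jH}$, $0\le j\le nL$, with weights proportional to $\exp(-L\operatorname{dist}(\theta-jH,\mathbb Z))$. It is periodic in $\theta$. The normalizing sum is $\asymp1$, and the logarithm of each weight is $2L$-Lipschitz. For $\theta=(b-1)/B$ and $\theta'=b/B$, we obtain the following inequality between measures, where $|\cdot|$ denotes the variation measure:

$$|\beta_{\theta'}-\beta_\theta|+|\pi_{\theta'+k}-\pi_{\theta+k}|\lesssim(L/B)\,\beta_\theta,\qquad 0\le k<n.\tag{10}$$

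Here we used that the second difference involves only those $\pi_{jH}$ with $|jH-\theta-k|\le2H$, and each of these has weight $\gtrsim1$ in $\beta_\theta$.

For $b=0,\dots,B$, define the target state

$$Y^b=\big((1-\eta)\pi_{b/B+k}+\eta\beta_{b/B}\big)_{0\le k<n}.$$

The states $Y^0$ and $Y^B$ satisfy the matching condition above. Choose one bond of each level in $I_b$. Their vectors $v_i$ form a triangular matrix with bounded inverse, so we can solve $\sum_iv_iW_i=Y^b-Y^{b-1}$. These $W_i$ have mass zero, and (10) gives $|W_i|\lesssim(L/B)\beta_{(b-1)/B}$.

Take $\eta=CL/B$ with $C$ large. Then all intermediate states are nonnegative, in whatever order these bonds pay. So (A2) holds.

For each $t$, we have $\int|K_t([x,n])-\pi_t([x,n])|\,dx\lesssim L/B+\zeta$. The bias is therefore $\lesssim L^{-2}+L/B+\zeta$.

The holdings in $I_b$ are bounded linear combinations of the coordinates of $(Y^b-Y^{b-1})([x,n])$. The increments of the $\pi$-part lie in $[0,L/B]$ and sum to at most one. Those of the reserve are $\lesssim\eta L/B$. Hence $|w(x)|^2\lesssim L/B+L^4/B^3\lesssim L/B$. The choice of $L$ gives the claim. □

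On any regular calendar, Lemma 5 applies with $B\asymp M$ equal intervals and $\zeta=1/B$. Thus $R_2\lesssim M^{-2/3}+\psi(M)$. This completes the proof of Theorem 2. □

### A.5 Proof of Theorem 3

#### A.5.1 A Lower Bound for a Given Calendar

Suppose that the phases are distinct, and label the bonds so that $\theta_1<\dots<\theta_M$. Given $d>0$, we assign disjoint *slots* $[s_i,s_i+d)$ as in a single-server queue:

$$s_1=\theta_1,\qquad s_i=\max\{\theta_i,s_{i-1}+d\}.$$

A new *run* starts at $i=1$ and whenever $\theta_i>s_{i-1}+d$. A run of $k$ bonds that starts at phase $\theta$ has all its phases and slots in $[\theta,\theta+kd]$. The phases of different runs are more than $d$ apart. A run is *long* if $k\ge2n-1$, and *short* otherwise.

**Lemma 6.** *Suppose that every run has $kd\le1/8$. Let $m$ be the sum of $k^3$ over the long runs. Then*

$$R_2\gtrsim\min\big\{d^{2/3},\ m^{-2}+(\sigma^2/m)^{1/3}\big\},$$

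*where the second entry is infinite if $m=0$.*

*Proof.* Consider an estimator with risk $\varepsilon$, represented as in Lemma 4. Let $a_i$ be the common mass of $W_i^+$ and $W_i^-$. Since $(1+c_i)W_i$ is a difference of probability measures, $a_i\le1$. Define

$$V(t)=\int(y-t)^2K_t(dy),\qquad q(\theta)=\sum_{k=0}^{n-1}V(\theta+k),\qquad Q=\int_0^1q.$$

Let $E$ be the set of bonds with $T_i\in[n-\frac34,n-\frac14]$.

*Step 1: $Q\lesssim\varepsilon$.* For polynomials $\phi$ and $p$, put $f(x)=\int_x^np$. Fubini's theorem gives

$$\int_0^np(t)\big(K_t(\phi)-\phi(t)\big)dt=\int_0^n\phi'(x)\big(\nu_x(f)-f(x)\big)dx.$$

Now use Korovkin's identity $(y-t)^2=(y^2-t^2)-2t(y-t)$ and Lemma 1.

*Step 2: the total size of the positions.* Put $H=8\sqrt Q$. If $H>1/16$, then $\varepsilon\gtrsim1$ and we are done. Otherwise, $V(t)+V(t+2H)\le16Q$ on a subset of $[n-\frac34,n-\frac12]$ of measure at least $1/8$. On this subset, Chebyshev's inequality gives

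$$\tfrac12\le(K_{t+2H}-K_t)([t+H,n])\le(1+c_+)\sum_{t<T_i\le t+2H}a_i.$$

Integrating in $t$ yields

$$1\lesssim\sqrt\varepsilon\sum_{i\in E}a_i.\tag{11}$$

*Step 3: short runs.* The states on both sides of $\theta_j$ are nonnegative. Hence each of the first $\ell_j$ coordinates dominates $c_-W_j^-$ just before $\theta_j$, and $c_-W_j^+$ just after it.

For $2\le l\le n$, let $o_l(\theta)$ be the mass of the minimum of coordinates $l-1$ and $l$ of the state. Since $(y-t)^2+(y-t-1)^2\ge\frac12$, we have $o_l\le2q$. At $\theta_j$, these overlaps behave as follows:

- $o_l\ge c_-a_j$ on both sides if $l\le\ell_j$;
- $o_l$ changes by at most $4(1+c_+)a_j$;
- $o_l$ does not change if $l>\ell_j+1$.

Suppose that $l\ge3$ and $o_l\ge b$ on one side of $\theta_j$. On the other side, either $o_l\ge b/2$, or else $\ell_j\ge l-1$ and $a_j\gtrsim b$, in which case $o_{l-1}\gtrsim b$.

Let $i\in E$ belong to a short run. On one side of $\theta_i$, the run contains at most $n-2$ other bonds. Start from $o_n\ge c_-a_i$ and cross these bonds. The index $l$ drops by at most one per crossing, so we end with $o_l\gtrsim a_i$ for some $l\ge2$. Thus $q\gtrsim a_i$ on an interval of length $d$ adjacent to the run. This interval lies in $[0,1]$, and each point is used by at most $4n$ bonds. Hence

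$$\sum_{i\in E,\ \text{short}}a_i\lesssim Q/d.\tag{12}$$

*Step 4: long runs.* For $i\in E$, define

$$\Phi_i(\theta)=\sum_{k=0}^{n-1}\int\big(|y-\theta_i-k|-\tfrac14\big)^+K_{\theta+k}(dy).$$

Both $K_{\theta_i}$ and $K_{\theta_i+1}$ dominate $c_-W_i^+$, so $\Phi_i(\theta_i)\ge c_-a_i/2$. For $|\theta-\theta_i|\le1/8$, the inequality $(s-\frac18)^+\le2s^2$ gives $\Phi_i(\theta)\le2q(\theta)$.

The function $\Phi_i$ is constant between phases. Its integrands are Lipschitz, so its jump at $\theta_j$ is $\lesssim e_j=\int|w_j(x)|\,dx$. Between $\theta_i$ and any point of its slot, only bonds of the same run are crossed. Averaging over the slot gives

$$a_i\lesssim\frac1d\int_{s_i}^{s_i+d}q+\sum_{j\text{ in the run of }i}e_j.$$

The slots are disjoint. By Minkowski's inequality and Lemma 1, $\sigma(\sum_je_j^2)^{1/2}\lesssim\varepsilon$. Summing over $i$ and applying the Cauchy–Schwarz inequality bounds the contribution of the long runs by a multiple of $Q/d+\sqrt m\,\varepsilon/\sigma$. Since $a_i\le1$, this contribution is also at most $m$.

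Together with (11) and (12), we obtain

$$1\lesssim\varepsilon^{3/2}/d+\min\big\{m\sqrt\varepsilon,\ \sqrt m\,\varepsilon^{3/2}/\sigma\big\},$$

where the last entry is omitted if $\sigma=0$. This proves the lemma. □

#### A.5.2 Part (i)

Take $d=1/(2nAM)$. Among any $n+1$ bonds, two have the same level, and their phases differ by more than $nd$. So every run has at most $n\le2n-2$ bonds, and $m=0$. Lemma 6 and (4) give the lower bound. Lemma 5 gives the upper bound. □

#### A.5.3 Part (ii): Lower Bound

Put $m_*=M^{2n-1}\rho^{3n-3}$. The definition of $\rho$ gives $m_*\asymp\rho^{-1/2}+\sigma^2\rho^{-3}$, and hence

$$m_*^{-2}+(\sigma^2/m_*)^{1/3}\asymp\rho.\tag{13}$$

Take $d=\frac16\min\{M^{-1},\rho^{3/2}\}$. The phases are independent and uniform. A run of size $k$ requires $k-1$ further phases within $kd$ of its first one. The expected number of such runs is therefore at most

$$M\frac{(Mkd)^{k-1}}{(k-1)!}\le M\mathrm e^k(Md)^{k-1}.$$

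As $\mathrm eMd<1/2$, it follows that $\mathbb Em\lesssim M(Md)^{2n-2}\lesssim\min\{M,m_*\}$.

With probability at least one half, $m\le2\mathbb Em$. On this event all runs have size $O(M^{1/3})$, so Lemma 6 applies for large $M$. By (13), it gives $R_2\gtrsim\min\{M^{-2/3},\rho\}$. Combining this with (4) proves the lower bound. □

#### A.5.4 Part (ii): Upper Bound

We may use only the first $N$ bonds, where $N$ is an independent Poisson variable with mean $M/2$. Since $N\le M$ with probability at least one half, it suffices to bound the expected risk when maturities form a Poisson process with intensity $M/(2n)$.

*First construction.* Let $J=\lceil M^{1/3}\rceil$. Divide $(0,1]$ into $J^2$ consecutive groups of $J$ intervals, all of equal length. Independently, each interval contains all levels with probability at least some constant $p_0>0$. By Chernoff's bound, every group has at least $\lceil p_0J/2\rceil$ such intervals, except with probability $J^2\mathrm e^{-\Omega(J)}$. Keep exactly this number in each group. Lemma 5 applies with $B\asymp M$ and $\zeta=J^{-2}$, and it gives the bound $M^{-2/3}+(\sigma^2/M)^{2/5}$.

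It remains to attain $\rho$ when $\rho\le M^{-2/3}$. A *pyramid* is a list of $2n-1$ bonds with increasing phases and levels $1,2,\dots,n,\dots,2,1$.

**Lemma 7.** *Let $\mu$ and $\mu'$ be vectors of $n$ probability measures, and let $a=\frac12\max_k\|\mu_k-\mu_k'\|_{TV}$. The bonds of a pyramid can move the state from $\mu$ to $\mu'$ through vectors of probability measures, with $\|W_i\|_{TV}\lesssim a$.*

*Proof.* Let $c_k$ be the coupon rate of the ascending bond of level $k$, and put $\gamma_k=c_k/(1+c_k)$. Fix a probability measure $\tau_n$, and define

$$\tau_{k-1}=(1-\gamma_k)\tau_k+\gamma_k\mu_k,\qquad W_k=(\tau_k-\mu_k)/(1+c_k).$$

Then $c_kW_k=\tau_k-\tau_{k-1}$. After $r$ moves, the state is therefore $(\tau_r,\dots,\tau_r,\mu_{r+1},\dots,\mu_n)$. So the ascending bonds lead from $\mu$ to $(\tau_n,\dots,\tau_n)$.

The same construction for $\mu'$, reversed in time, leads from there to $\mu'$ along the descending bonds. We merge the two moves of the bond of level $n$. All the $W_i$ are bounded.

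To obtain the factor $a$, write $\mu_k=(1-a)\omega_k+a\tilde\mu_k$ and $\mu_k'=(1-a)\omega_k+a\tilde\mu_k'$ with probability measures $\omega_k,\tilde\mu_k,\tilde\mu_k'$. Then move only the parts of weight $a$. □

*Second construction.* Let $L=\lceil\rho^{-1/2}\rceil$ and $1/d=\lceil\rho^{-3/2}\rceil$, so that $Md\le1$. Divide $(0,1]$ into blocks of length $d$. Independently, each block contains a pyramid with probability $\gtrsim(Md)^{2n-1}\asymp m_*d$. To see this, split the block into $2n-1$ equal parts and ask for a bond of the right level in each.

Select one pyramid in each block that has one. The payment dates of the selected bonds of level $n$ cut $[0,n]$ into intervals. Denote their lengths by $\Delta_j$, and the length of the last one by $\Delta_{\rm last}$. By independence of the blocks, the interval that contains a given point is longer than $s$ with probability $\lesssim\mathrm e^{-\Omega(m_*s)}$. Hence

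$$\mathbb E\sum_j\Delta_j^2\lesssim m_*^{-1},\qquad \mathbb E\Big[\sum_j\Delta_j^3+\Delta_{\rm last}^2\Big]\lesssim m_*^{-2}.$$

Let $\bar\pi_t$ be the average of $\pi$ over the interval that contains $t$, except that $\bar\pi_t=\pi_n$ on the last interval. Then $\int\bar\pi_t([x,n])\,G(dt)=S\bar g(x)$, where $\bar g$ interpolates $g$ linearly at zero and the cut points and is constant on the last interval. We have $\|\bar g-g\|_1\lesssim\sum_j\Delta_j^3+\Delta_{\rm last}^2$.

The state of $\bar\pi$ jumps once per selected pyramid. Since $\pi$ is Lipschitz in total variation, the jump sizes $a_b$ satisfy

$$\sum_ba_b\lesssim L,\qquad \sum_ba_b^2\lesssim L^2\sum_j\Delta_j^2.$$

Carry out each jump by Lemma 7. The resulting $K_t$ defines an estimator that satisfies (A2), with $|w(x)|^2\lesssim\sum_ba_b^2$.

It differs from $\bar\pi_t$ only at phases spanned by a pyramid, and there by $O(a_b)$ in total variation. It agrees with $\bar\pi_t$ at $t=n$, and $G$ has density at most one on $[0,n)$. So the additional bias is $\lesssim d\sum_ba_b\lesssim Ld$.

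The expected risk is therefore

$$\lesssim L^{-2}+m_*^{-2}+Ld+\sigma L/\sqrt{m_*}\lesssim\rho,$$

by (13). This completes the proof of Theorem 3. □

### A.6 Proof of Theorem 4

Under (A3), $\nu_x\ge0$. Since no two bonds share a payment date, the cash position and all bond holdings are nonnegative.

Cash, and each bond, pays at least the fraction $kc_-/(1+nc_-)$ of its total in $[0,k]$. Let $e$ be the largest absolute bias at $x$ among the curves $1$, $\mathrm e^{-rt}$ and $\mathrm e^{-2rt}$. The total mass of $\nu_x$ is at least $1-e$. Expanding the square gives

$$v(1-e)\le\int\big(\mathrm e^{-rt}-\mathrm e^{-rx}\big)^2\nu_x(dt)\le(1+\mathrm e^{-rx})^2e.$$

Solving for $e$ proves the theorem. □
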